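# Exact Stability Exponents for Continuous-Discrete Kalman Filtering with Auxiliary Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a Continuous-Discrete Kalman Filter (CD-KF) whose sensors fire at Poisson times and whose coefficients depend on an auxiliary state that may jump at each measurement. Al Ahdab, Leth and Tan choose the rates and the auxiliary motion by optimizing a deterministic covariance equation, which we call the plan. We ask whether the plan and the filter agree on which rates and motions can be sustained indefinitely. For arbitrary bounded measurable coefficients and rates, with uniformly positive definite measurement noise, we determine the exact uniform growth exponent of each. The mean covariance is governed by single trajectories that escape observation. The plan is governed by moving subspaces of every dimension. If measurements affect the model only through its noise covariances, a stable plan implies a stable filter, and the converse holds after multiplying the rates by the state dimension. This factor is sharp. If measurements also affect the output matrices, both implications can fail. We further find the exponents of generic sensor motions and, for almost every path of an ergodic motion, all positive growth rates of the planned covariance.

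## 1 Introduction

A Kalman filter that follows a continuous-time process from occasional measurements depends on the schedule that supplies them. That schedule is often tied to a second dynamical system. A camera on a turret sees different combinations of the state as it turns. An instrument may be heated, switched or displaced by the act of measuring.

Al Ahdab, Leth and Tan (2025) describe such effects by an auxiliary state and model the measurement times as Poisson processes. They replace the random covariance by the solution of a deterministic equation, the *plan*, and optimize the rates together with the auxiliary input. When the coefficients are deterministic, the plan bounds the mean covariance from above.

Their horizon is finite, and feasibility is assumed. For persistent monitoring, a prior question arises: *for a given motion and given rates, does the plan remain stable as the horizon grows, and does its verdict match the behavior of the filter?* The known exact tests for randomly sampled filters use the eigenvalues of a constant state matrix. With auxiliary dynamics, the coefficients need not be constant, periodic, or independent of the measurement times.

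We answer the question for bounded coefficients and rates, with uniformly positive definite measurement noise. The contributions are:

1. We determine the growth exponent of the mean covariance, including when measurements perturb the auxiliary state (Theorem 6.1).
2. We determine the exponent of the plan along an arbitrary auxiliary path (Theorem 7.1). For almost every path of an ergodic motion, we obtain all its positive growth rates (Theorem 7.2).
3. When the drift and output matrices are unaffected by measurements, we show that the plan overstates the necessary rates by at most the state dimension $n$, and that $n$ is attained. In the same setting we identify the best exponents over all sensor motions and show that they are generic (Theorems 8.1 and 8.2).

## 2 Related Works

**Poisson-Sampled Filters:** Micheli and Jordan (2002) analyzed the scalar covariance process. The preprint HAL-04798886 (2024) gives conditions on the sampling rate for a bounded mean covariance, based on observability and controllability. Choe and Han (2026) complement the plan with a lower bound in information form, and give another proof of the upper bound for deterministic coefficients.

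**Intermittent and Random Observations:** Sinopoli et al. (2004) studied the critical arrival probability in discrete time and bounded it through a modified Riccati equation. Park and Sahai (2011) characterized the critical value for time-invariant systems. The closest predecessor of Theorem 6.1 is due to Marelli et al. (2019). They allow finitely many output matrices, drawn by a cyclostationary process, and compare the eigenvalues of a constant state matrix with probabilities of unobservability. Guo (1990) treats random-walk states under a conditional excitation condition. Bougerol (1993) proves pathwise convergence for ergodic coefficients.

**Volume Conditions:** For a time-invariant system with one output, the threshold of the modified Riccati equation depends on the product of the unstable eigenvalues (Elia, 2005; Schenato et al., 2007). A gap between one mode and all modes is therefore known in that case. Uniform volume growth also determines the data rate needed for observation (Matveev and Pogromsky, 2019). Our subspace conditions resemble the Brascamp–Lieb conditions of Bennett et al. (2008). The polygon in Theorem 7.2 is analogous to the one that governs divergent scaling flows (Hirai and Sakabe, 2024).

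We know of no earlier exact criterion, for either the filter or the plan, that covers arbitrary bounded time dependence of the drift, outputs and rates.

## 3 Notation

The Loewner order is $\preceq$, the Euclidean norm is $|\cdot|$, and the operator norm is $\|\cdot\|$. The eigenvalues of $X\succeq0$ are $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$, padded with zeros. The orthogonal projection onto a subspace $V$ is $P_V$. We write $a^+=\max\{a,0\}$ and $\log^+a=\log\max\{a,1\}$. For $\delta>0$, the *soft rank* of a matrix is
$$\operatorname{rk}_\delta(M)=\sum_i\frac{\sigma_i(MM^\top)}{\sigma_i(MM^\top)+\delta}.$$
It is continuous in $M$, and it increases to $\operatorname{rk}_0(M):=\operatorname{rank}M$ as $\delta\downarrow0$.

## 4 Background: The Randomized Filter and Its Plan

The state lies in $\mathbb R^n$, with drift matrix $A$ and process noise covariance $Q\succeq0$. Sensor $s\in\{1,\dots,S\}$ has output matrix $C_s\in\mathbb R^{q_s\times n}$ and noise covariance $R_s\succ0$. The sensors fire according to independent Poisson processes $N_s$ with deterministic rates $\lambda_s(t)$.

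Fix the auxiliary input. The part of the auxiliary state that measurements do not affect is then a known function of time, and we absorb it into the argument $t$. The remaining, *perturbed* part obeys
$$d\xi=f(\xi,t)\,dt+\sum_s g_s(\xi(t^-),t)\,dN_s. \tag{1}$$
Put $G_s(X)=XC_s^\top(C_sXC_s^\top+R_s)^{-1}C_sX$. The covariance of the CD-KF satisfies
$$d\Sigma=(A\Sigma+\Sigma A^\top+Q)\,dt-\sum_sG_s(\Sigma(t^-))\,dN_s, \tag{2}$$
with all coefficients evaluated at $(\xi(t^-),t)$.

The plan first solves $d\hat\xi/dt=f+\sum_s\lambda_sg_s$ from the initial auxiliary state. It then solves
$$\frac{d\hat\Sigma}{dt}=A\hat\Sigma+\hat\Sigma A^\top+Q-\sum_s\lambda_sG_s(\hat\Sigma), \tag{3}$$
with coefficients evaluated at $(\hat\xi(t),t)$. We write $\Phi(t,t_0)$ and $\hat\Phi(t,t_0)$ for the transition matrices of $\dot x=Ax$ along $\xi$ and $\hat\xi$, respectively.

## 5 The Problem Setup

The following assumption is in force throughout.

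**Assumption 5.1.** All coefficients and rates are Borel measurable. The maps $f$ and $g_s$ are locally bounded, and Lipschitz in $\xi$ uniformly in $t$. For some $c\ge1$,
$$\|A\|,\ \|Q\|,\ \|C_s\|,\ \|R_s\|,\ \|R_s^{-1}\|,\ \textstyle\sum_s\lambda_s\ \le\ c.$$

Let $\Xi$ be the state space of (1), that is, a set that contains the initial state and is preserved by the flow and the jumps.

**Definition 5.2.** The *filter exponent* $\beta$ is the infimum of all $\alpha\in\mathbb R$ for which some $b<\infty$ satisfies
$$\mathbb E\|\Sigma(t)\|\le b+b\,e^{\alpha(t-t_0)}\bigl(1+\|\Sigma(t_0)\|\bigr) \tag{4}$$
for all $t\ge t_0\ge0$ and all deterministic starts $\xi(t_0)\in\Xi$, $\Sigma(t_0)\succ0$. The *planned exponent* $\hat\beta$ is defined in the same way for (3), along the fixed path $\hat\xi$. The filter or the plan is *stable* if its exponent is negative.

Stability thus means that any initial uncertainty decays exponentially to a fixed level. Since $\|\mathbb E\Sigma\|\le\mathbb E\|\Sigma\|\le n\|\mathbb E\Sigma\|$, the number $\beta$ is also the exponent of the mean covariance.

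## 6 The Exponent of the Randomized Filter

Start a trajectory $x(t)=\Phi(t,t_0)x$ from a unit vector $x$. To a measurement by sensor $s_i$ at time $t_i$, assign the weight
$$w_i=\frac{\delta|x(t_i)|^2}{\delta|x(t_i)|^2+|C_{s_i}x(t_i)|^2}.$$
The weight is one if the measurement misses the trajectory. Otherwise it tends to zero with $\delta$. Define
$$H(T,\delta)=\sup_{t_0\ge0,\ \xi(t_0)\in\Xi,\ |x|=1}\mathbb E\Bigl[|x(t_0+T)|^2\prod_{t_0<t_i\le t_0+T}w_i\Bigr],\qquad \gamma=\inf_{T,\delta>0}\frac{\log H(T,\delta)}{T}.$$

**Theorem 6.1 (Filter Exponent).** *Under Assumption 5.1, $\beta=\gamma$. In particular, the filter is stable if and only if $H(T,\delta)<1$ for some $T,\delta>0$.*

The proof is in Appendix A.

**Remark 6.2.** The supremum over $x$ lies outside the expectation. It is enough to test each fixed trajectory separately, although the directions left unobserved depend on the realized schedule.

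## 7 The Exponents of the Plan

For a subspace $V$, put $V(t)=\hat\Phi(t,t_0)V$. With coefficients evaluated along $\hat\xi$, define
$$D_k(t_0,T,\delta)=\sup_{\dim V=k}\int_{t_0}^{t_0+T}\Bigl[2\operatorname{tr}(AP_{V(t)})-\sum_s\lambda_s\operatorname{rk}_\delta(C_sP_{V(t)})\Bigr]dt, \tag{5}$$
$$\gamma_k=\inf_{T,\delta>0}\ \frac1T\sup_{t_0\ge0}D_k(t_0,T,\delta).$$
By Liouville's formula, the first term in (5) integrates to twice the logarithm of the volume expansion of $V$. The second counts the dimensions of $V(t)$ that the sensors see.

The integrand is bounded by $3cn$ in absolute value, and $D_k$ is subadditive over consecutive intervals. By Fekete's lemma, the infimum over $T$ is therefore a limit as $T\to\infty$. By monotonicity, the infimum over $\delta$ is a limit as $\delta\downarrow0$.

**Theorem 7.1 (Planned Exponent).** *Under Assumption 5.1,*
$$\hat\beta=\max_{1\le k\le n}\frac{\gamma_k}{k}.$$
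*Suppose also that $Q\succeq\kappa I$ with $\kappa>0$. If one solution of (3) satisfies $0\prec\hat\Sigma(t)\preceq bI$ for all $t\ge0$, then $\hat\beta\le-\kappa/b$.*

With such process noise, a given motion and rate profile satisfy some finite trace constraint for all time exactly when every $\gamma_k$ is negative. For ergodic motions, such as periodic or quasi-periodic ones with a random phase, we can also say how the plan diverges.

**Theorem 7.2 (Growth Rates Along Ergodic Motions).** *Let $(\theta_t)$ be a jointly measurable, measure-preserving ergodic flow on a probability space. Suppose that, along the planned path, $(A,C_s,\lambda_s)_s$ is a fixed measurable function of $\theta_t\omega$, and that Assumption 5.1 holds with one $c$ for all $\omega$. Then the limits*
$$p_k=\lim_{T\to\infty}D_k(0,T,0)/T$$
*exist and are constant almost surely. Put $p_0=0$, and let $\mu_1\ge\dots\ge\mu_n$ be the increments of the least concave majorant of $k\mapsto p_k$. For almost every $\omega$ and every $\hat\Sigma(0)\succ0$,*
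$$\lim_{t\to\infty}\frac1t\log^+\sigma_i(\hat\Sigma(t))=\mu_i^+,\qquad i=1,\dots,n.$$

The proofs are in Appendices B–D.

## 8 The Price of Planning with the Bound

We now compare the two exponents as functions of the rate profile $\lambda=(\lambda_s(\cdot))_s$.

**Theorem 8.1 (Comparison).** *Under Assumption 5.1, suppose that $A$ and all $C_s$ are independent of the perturbed state $\xi$. Then $\beta=\gamma_1$ and*
$$\hat\beta(n\lambda)\le\beta(\lambda)\le\hat\beta(\lambda). \tag{6}$$
*Both exponents are convex in $\lambda$, and neither depends on $Q$ or $R_s$. For every $n$, the factor $n$ in (6) is the smallest possible.*

Here $Q$ and $R_s$ may depend on $\xi$ in any way allowed by Assumption 5.1. No concavity is required.

Next we vary the sensor motion. Let $\mathcal C$ be the Banach space of bounded, uniformly continuous maps $t\mapsto(C_1(t),\dots,C_S(t))$. Let $\gamma_k^\circ$ be defined like $\gamma_k$, with the soft rank in (5) replaced by $\min\{k,q_s\}$.

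**Theorem 8.2 (Best and Generic Motions).** *Fix $A,Q,R_s,\lambda_s$ as in Assumption 5.1, with $A$ independent of $\xi$. Then $\gamma_k\ge\gamma_k^\circ$ throughout $\mathcal C$, and equality holds for all $k$ on a dense $G_\delta$ subset of $\mathcal C$.*

The proofs are in Appendix E.

**Remark 8.3.** Consider one sensor with $q$ outputs and constant rate $\lambda$. Let
$$h_k=\lim_{T\to\infty}\frac1T\sup_{t_0}\log\|\wedge^k\Phi(t_0+T,t_0)\|$$
be the uniform growth rate of $k$-dimensional volumes. Then $\gamma_k^\circ=2h_k-\lambda\min\{k,q\}$ and $h_k\le kh_1$. For a generic motion, it follows that
$$\text{the filter is stable}\iff\lambda>2h_1,\qquad \text{the plan is stable}\iff\lambda>\max\Bigl\{2h_1,\ \frac2q\max_kh_k\Bigr\}.$$

## 9 Examples

### 9.1 Two Sweeps of a Turret

Let $A=aI_n$ with $a>0$, and use one scalar sensor at a constant rate $\lambda>0$. Subspaces do not move under this drift. For a periodic sweep, Lemma B.1 gives
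$$\gamma_k=2ak-\lambda\min_{\dim V=k}\bigl(\text{fraction of a period during which }C(t)V\ne\{0\}\bigr).$$

The *coordinate sweep* reads the $n$ coordinates in turn, for equal times. At least $k$ coordinates are not identically zero on a $k$-dimensional subspace, and coordinate subspaces attain this number.

The *mixing sweep* uses $C(t)=(1,\sin t,\dots,\sin^{n-1}t)$. It misses a given nonzero vector only finitely often in each period.

| Sweep | $\gamma_k$ | Filter exponent | Planned exponent |
|---|---|---|---|
| Coordinate | $k(2a-\lambda/n)$ | $2a-\lambda/n$ | $2a-\lambda/n$ |
| Mixing | $2ak-\lambda$ | $2a-\lambda$ | $2a-\lambda/n$ |

### 9.2 A Shutter Operated by Another Sensor

Let $n=1$, $A=a>0$ and $\Xi=\{0,1\}$, with two sensors at constant positive rates. Sensor 2 has $C_2=0$ and toggles $\xi$, so that $f=g_1=0$ and $g_2=1-2\xi$. These dynamics are affine, and $\hat\xi(t)=\mathbb E\xi(t)$ tends to $1/2$ exponentially.

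First take $C_1=\xi$ on $[0,1]$. Theorem 7.1 gives $\hat\beta=2a-\lambda_1$. The expected product of weights in Section 6 is the survival probability of the two-state chain, killed at rate $\lambda_1/(1+\delta)$ in state 1. Taking the top eigenvalue of its generator and letting $\delta\downarrow0$ gives
$$\beta=2a-\lambda_2-\frac{\lambda_1}{2}+\sqrt{\frac{\lambda_1^2}{4}+\lambda_2^2}\ >\ 2a-\lambda_2.$$
If $\lambda_2<2a<\lambda_1$, the plan is stable and the filter is not.

Now take $C_1=2\xi-1$ on $[0,1]$. The actual output coefficient is always $\pm1$, whereas the planned one tends to zero. Hence $\beta=2a-\lambda_1$, while $\hat\beta=2a$ at all positive rates.

### 9.3 Scalar Sensors on an Ergodic Orbit

In Theorem 7.2, suppose that all sensors are scalar. Suppose also that $C_s(t)x(t)\ne0$ for almost every $t$, for each $s$ and each nonzero trajectory. Let $\chi_1\ge\dots\ge\chi_n$ be the Lyapunov exponents of $\hat\Phi$, and let $\bar\lambda$ be the mean total rate. Then $p_k=2(\chi_1+\dots+\chi_k)-\bar\lambda$ for $k\ge1$. The majorant follows the steepest chord from the origin and then this concave sequence, so
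$$\mu_i=\min\Bigl\{2\chi_i,\ \max_kp_k/k\Bigr\}.$$
The plan lowers its fastest growth rates to a common level and leaves the others unchanged.

### 9.4 Discussion of the Results

The plan assigns the same critical rate to the two sweeps, although the filter needs $n$ times the rate under one as under the other. Planned stability can therefore hide the benefit of a better motion. The shutter shows that affine auxiliary dynamics do not make the plan a safe guide to the unconditional mean.

Exponents do not control the constant $b$ in (4). In particular, a small perturbation supplied by Theorem 8.2 may stabilize the filter only at a large error level. Assumption 5.1 also excludes unbounded noise covariances, such as the exponential wear laws of Al Ahdab et al. (2025), unless they are capped.

## 10 Conclusion

Under Assumption 5.1, we found exact exponents for the randomized CD-KF and for its plan. The filter must catch each growing trajectory often enough. The plan must offset the volume growth of every moving subspace. When measurements leave the drift and output matrices unchanged, these requirements differ by a rate factor of at most $n$, and this factor is attained.

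## References

- M. Al Ahdab, J. Leth, Z.-H. Tan. Optimal sensor scheduling and selection for continuous-discrete Kalman filtering with auxiliary dynamics. *ICML*, 2025.
- J. Bennett, A. Carbery, M. Christ, T. Tao. The Brascamp–Lieb inequalities: finiteness, structure and extremals. *Geom. Funct. Anal.* 17, 2008.
- P. Bougerol. Kalman filtering with random coefficients and contractions. *SIAM J. Control Optim.* 31, 1993.
- H. Choe, S. Han. Scalable sensor scheduling for continuous-discrete Kalman filtering via information-form surrogate dynamics. arXiv:2604.21302, 2026.
- N. Elia. Remote stabilization over fading channels. *Systems Control Lett.* 54, 2005.
- L. Guo. Estimating time-varying parameters by the Kalman filter based algorithm: stability and convergence. *IEEE Trans. Automat. Control* 35, 1990.
- HAL-04798886. Steady state and fluctuation analysis for Kalman filters with Poisson-sampled observations. Preprint, 2024.
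- H. Hirai, K. Sakabe. Gradient descent for unbounded convex functions on Hadamard manifolds and its applications to scaling problems. *FOCS*, 2024.
- J. F. C. Kingman. The ergodic theory of subadditive stochastic processes. *J. Roy. Statist. Soc. B* 30, 1968.
- E. Kohlberg, A. Neyman. Asymptotic behavior of nonexpansive mappings in normed linear spaces. *Israel J. Math.* 38, 1981.
- D. Marelli, T. Sui, E. Rohr, M. Fu. Stability of Kalman filtering with a random measurement equation: application to sensor scheduling with intermittent observations. *Automatica* 99, 2019.
- A. Matveev, A. Pogromsky. Observation of nonlinear systems via finite capacity channels, Part II: restoration entropy and its estimates. *Automatica* 103, 2019.
- M. Micheli, M. I. Jordan. Random sampling of a continuous-time stochastic dynamical system. *MTNS*, 2002.
- S. Y. Park, A. Sahai. Intermittent Kalman filtering: eigenvalue cycles and nonuniform sampling. *American Control Conference*, 2011.
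- L. Schenato, B. Sinopoli, M. Franceschetti, K. Poolla, S. Sastry. Foundations of control and estimation over lossy networks. *Proc. IEEE* 95, 2007.
- B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M. I. Jordan, S. Sastry. Kalman filtering with intermittent observations. *IEEE Trans. Automat. Control* 49, 2004.

## A Proof of Theorem 6.1

Measurements decrease the covariance. Hence, on $[t_0,t_0+T]$, every realization satisfies
$$\|\Sigma(t)\|\le e^{2cT}\bigl(\|\Sigma(t_0)\|+cT\bigr). \tag{7}$$

**The inequality $\gamma\le\beta$.** Suppose that (4) holds. Fix $T$, put $r=\max\{1,e^{-\alpha T}\}$, and start from $\Sigma(t_0)=rI$. Let $b_T$ be the right side of (7), and set $\delta=1/(cb_T)$.

With $J=\Sigma^{-1}$, consider $m(t)=x(t)^\top J(t)x(t)$. It satisfies $m\ge|x(t)|^2/b_T$. Between measurements, $\dot m=-x^\top JQJx\le0$. At a measurement, $J$ increases by $C_{s_i}^\top R_{s_i}^{-1}C_{s_i}$, so $m$ is multiplied by at most
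$$1+cb_T\frac{|C_{s_i}x(t_i)|^2}{|x(t_i)|^2}=\frac1{w_i}.$$
Since $m(t_0)=1/r$,
$$\|\Sigma(t_0+T)\|\ge\frac{|x(t_0+T)|^2}{m(t_0+T)}\ge r\,|x(t_0+T)|^2\prod_iw_i.$$
Taking expectations and using (4) gives $H(T,\delta)\le3be^{\alpha T}$. Letting $T\to\infty$ yields $\gamma\le\alpha$.

**The inequality $\beta\le\gamma$.** Fix $\alpha>\gamma$ with $\alpha\ne0$, and choose $T,\delta$ with $H(T,\delta)<e^{\alpha T}$. Consider a deterministic start with $X=\Sigma(t_0)$. Let $x$ be a unit top eigenvector of $X$. At each measurement in $(t_0,t_0+T]$, define the gain
$$K_i=\frac{x(t_i)\,(C_{s_i}x(t_i))^\top}{\delta|x(t_i)|^2+|C_{s_i}x(t_i)|^2}.$$
Then $\|K_i\|\le1/(2\sqrt\delta)$ and $(I-K_iC_{s_i})x(t_i)=w_ix(t_i)$.

Completing the square shows that, for every gain $K$ and every $Y\succeq0$,
$$Y-G_s(Y)\preceq(I-KC_s)Y(I-KC_s)^\top+KR_sK^\top.$$
The right side is monotone in $Y$. Induction over the measurements therefore gives
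$$\Sigma(t_0+T)\preceq FXF^\top+E.$$
Here $F$ is the time-ordered product of the transition matrices and the factors $I-K_iC_{s_i}$, and $E\succeq0$ collects the propagated noise.

Let $N$ be the number of measurements in the interval, and put $Z=e^{2cT}(1+c/(2\sqrt\delta))^{2N}$. Then
$$\|F\|^2\le Z,\qquad \|E\|\le cZ\Bigl(T+\frac N{4\delta}\Bigr),\qquad Fx=x(t_0+T)\prod_iw_i.$$
The variable $N$ is Poisson with mean at most $cT$. Thus $\mathbb EZ$ and $\mathbb E\|E\|$ are bounded by a constant $c_1=c_1(c,T,\delta)$. Also $\mathbb E|Fx|^2\le H(T,\delta)$, because $w_i^2\le w_i$.

Let $V$ be spanned by $k$ top eigenvectors of $X$, including $x$. Then
$$X\preceq\sigma_k(X)(P_V-xx^\top)+\sigma_k(X)xx^\top+\sigma_{k+1}(X)I.$$
The first term has rank $k-1$. Weyl's inequality gives
$$\sigma_k(\Sigma(t_0+T))\le\sigma_k(X)|Fx|^2+\sigma_{k+1}(X)Z+\|E\|. \tag{8}$$

Choose $M\ge1$ with $H(T,\delta)+c_1/M\le e^{\alpha T}$, and define
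$$\mathcal V(X)=\max_kM^{k-1}\sigma_k(X).$$
Multiplying (8) by $M^{k-1}$ and maximizing over $k$ yields
$$\mathcal V(\Sigma(t_0+T))\le\bigl(|Fx|^2+Z/M\bigr)\mathcal V(X)+M^{n-1}\|E\|.$$
Consequently, $\mathbb E\mathcal V(\Sigma(t_0+T))\le e^{\alpha T}\mathcal V(X)+M^{n-1}c_1$ for every start.

The pair $(\xi,\Sigma)$ is a time-inhomogeneous Markov process, so this inequality can be iterated over consecutive intervals. Since $\|X\|\le\mathcal V(X)\le M^{n-1}\|X\|$, summing the geometric series proves (4) at the times $t_0+jT$. Inequality (7) covers the times in between. ∎

## B Volume Estimates for the Plan

We have $0\preceq G_s(X)\preceq X$. Conjugate (3) by $\hat\Phi^{-1}$ and integrate. With $X=\hat\Sigma(t_0)$, $\hat\Phi=\hat\Phi(t,t_0)$ and $t\in[t_0,t_0+T]$, this gives
$$e^{-c(t-t_0)}\hat\Phi X\hat\Phi^\top+\int_{t_0}^te^{-c(t-r)}\hat\Phi(t,r)Q\hat\Phi(t,r)^\top dr\ \preceq\ \hat\Sigma(t)\ \preceq\ \hat\Phi X\hat\Phi^\top+cTe^{2cT}I. \tag{9}$$
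Define
$$\ell_i=\log^+\sigma_i(\hat\Sigma),\qquad L_k=\ell_1+\dots+\ell_k,\qquad \Delta_k=\ell_k-\ell_{k+1},$$
where $\ell_{n+1}=L_0=0$. The singular values of $\hat\Phi$ lie in $[e^{-cT},e^{cT}]$, so (9) shows that each $\ell_i$ is $3c$-Lipschitz in time.

**Lemma B.1.** *For fixed $t_0$ and $T$, we have $D_k(t_0,T,\delta)\downarrow D_k(t_0,T,0)$ as $\delta\downarrow0$.*

*Proof.* Write $d(V,\delta)$ for the integral in (5). It is continuous in $V$ for $\delta>0$, and it decreases to $d(V,0)$. Take maximizers $V_j$ at $\delta_j\downarrow0$. By compactness we may assume $V_j\to V$. For each $\delta>0$,
$$d(V,\delta)=\lim_jd(V_j,\delta)\ge\lim_jD_k(t_0,T,\delta_j).$$
Now let $\delta\downarrow0$. The reverse inequality follows from monotonicity. ∎

**Lemma B.2.** *Suppose that $\hat\Sigma\preceq bI$ and $Q\succeq\kappa I$ on $[t_0,t_0+T]$, where $\kappa\ge0$. With $\delta=1/(cb)$,*
$$\sum_{i\le k}\log\sigma_i(\hat\Sigma(t_0+T))\ge k\log\sigma_n(\hat\Sigma(t_0))+D_k(t_0,T,\delta)+\frac{k\kappa T}b.$$

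*Proof.* Let the columns of $U_0$ be an orthonormal basis of a $k$-dimensional subspace $V$. Put
$$U=\hat\Phi U_0,\qquad J=\hat\Sigma^{-1},\qquad W=U^\top JU,\qquad Y=UW^{-1}U^\top.$$
The matrix $J^{1/2}YJ^{1/2}$ is an orthogonal projection of rank $k$. Hence $\operatorname{tr}(YJ)=k$ and $Y\preceq\hat\Sigma$. Since $Y$ has range $V(t)$, also $Y\preceq bP_{V(t)}$.

The drift terms cancel in $\dot W$, leaving
$$\frac d{dt}\log\det W=-\operatorname{tr}(YJQJ)+\sum_s\lambda_s\operatorname{tr}\bigl[(C_s\hat\Sigma C_s^\top+R_s)^{-1}C_sYC_s^\top\bigr].$$
The first term is at most $-k\kappa/b$, because $JQJ\succeq(\kappa/b)J$. Next, $C_s\hat\Sigma C_s^\top+R_s\succeq C_sYC_s^\top+I/c$. The trace for sensor $s$ is therefore at most $\sum_iy_i/(y_i+1/c)$, where
$$y_i=\sigma_i(C_sYC_s^\top)\le b\,\sigma_i(C_sP_{V(t)}C_s^\top).$$
This sum is at most $\operatorname{rk}_\delta(C_sP_{V(t)})$.

Initially, $\det W\le\sigma_n(\hat\Sigma(t_0))^{-k}$. At the final time, Cauchy interlacing gives $\det W\ge\det(U^\top U)/\prod_{i\le k}\sigma_i(\hat\Sigma)$. Integrate the differential inequality, use $\frac d{dt}\log\det(U^\top U)=2\operatorname{tr}(AP_{V(t)})$, and maximize over $V$. ∎

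The next lemma gives an inequality in the other direction when the spectrum has a large gap.

**Lemma B.3.** *For all $T,\delta,\varepsilon>0$ there is $\Delta_*=\Delta_*(c,n,T,\delta,\varepsilon)>0$ such that*
$$\Delta_k(t_0)\ge\Delta_*\quad\Longrightarrow\quad L_k(t_0+T)-L_k(t_0)\le D_k(t_0,T,\delta)+\varepsilon.$$

*Proof.* Using the values at $t_0$, put
$$\tau=e^{(\ell_k+\ell_{k+1})/2},\qquad \eta=e^{3cT-\Delta_k/2}.$$
Take the gap large enough that $\eta<1$, and note that $\tau\ge1/\eta$. Let $V$ be the top $k$-dimensional eigenspace of $\hat\Sigma(t_0)$. Write $P=P_{V(t)}$ and $P^\perp=I-P$. By (9), throughout the interval,
$$\hat\Sigma\succeq(\tau/\eta)P,\qquad P^\perp\hat\Sigma P^\perp\preceq\tau\eta I. \tag{10}$$
Thus $\sigma_k(\hat\Sigma)\ge\tau/\eta$ and $\sigma_{k+1}(\hat\Sigma)\le\tau\eta$. It follows that $\psi=\log\det(I+\hat\Sigma/\tau)$ satisfies
$$0\le\psi-(L_k-k\log\tau)\le n\eta. \tag{11}$$

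Let $\Pi=\hat\Sigma(\tau I+\hat\Sigma)^{-1}$. We have $I-\Pi\preceq(I+P/\eta)^{-1}$ and $\Pi\preceq\hat\Sigma/\tau$. Hence both $P(I-\Pi)P$ and $P^\perp\Pi P^\perp$ have norm at most $\eta$. Since $0\preceq\Pi\preceq I$,
$$\|\Pi-P\|\le\|\Pi P^\perp\|+\|(I-\Pi)P\|\le2\sqrt\eta.$$

Put $Z_s=C_s\hat\Sigma\Pi C_s^\top\succeq0$. Equation (3) gives
$$\dot\psi=2\operatorname{tr}(A\Pi)+\operatorname{tr}\bigl[(\tau I+\hat\Sigma)^{-1}Q\bigr]-\sum_s\lambda_s\operatorname{tr}\bigl[(C_s\hat\Sigma C_s^\top+R_s)^{-1}Z_s\bigr].$$
The first two terms total at most $2\operatorname{tr}(AP)+4nc\sqrt\eta+nc\eta$.

For the last term, set $\zeta=2c^2\tau$. The identity $\hat\Sigma\Pi=\hat\Sigma-\tau\Pi$ and (10) give
$$(\tau/\eta)\,C_sPC_s^\top\preceq C_s\hat\Sigma C_s^\top+R_s\preceq Z_s+\zeta I.$$
Write $z_i=\sigma_i(Z_s)$ and $v_i=\sigma_i(C_sPC_s^\top)$. The trace for sensor $s$ is at least $\sum_iz_i/(z_i+\zeta)$, and $z_i+\zeta\ge\tau v_i/\eta$. There are two cases:

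- If $v_i>\sqrt\eta$, then $z_i/(z_i+\zeta)\ge1-2c^2\sqrt\eta$.
- If $v_i\le\sqrt\eta$, then $v_i/(v_i+\delta)\le\sqrt\eta/\delta$.

At most $n$ of the $v_i$ are nonzero. The trace is therefore at least
$$\operatorname{rk}_\delta(C_sP)-n(2c^2+1/\delta)\sqrt\eta.$$
Integrating and using (11) bounds the increment of $L_k$ by $D_k(t_0,T,\delta)+O(\sqrt\eta)$. The implied constant depends only on $c,n,T,\delta$, and $\eta\to0$ as the gap grows. ∎

## C Proof of Theorem 7.1

**The lower bound.** Suppose that the plan satisfies (4). Start from $rI$, with $r$, $b_T$ and $\delta$ as in the first part of Appendix A. By (9), $\hat\Sigma\preceq b_TI$ on the interval. Lemma B.2 with $\kappa=0$ gives, for every $t_0$,
$$D_k(t_0,T,\delta)\le k\log\bigl(\|\hat\Sigma(t_0+T)\|/r\bigr)\le k\alpha T+k\log(3b).$$
Letting $T\to\infty$ yields $\gamma_k/k\le\alpha$.

**The upper bound.** Fix $\alpha>\max_k\gamma_k/k$. Choose $\delta$ small and then $T$ large, so that for some $\varepsilon>0$,
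$$\sup_{t_0}D_k(t_0,T,\delta)+\varepsilon\le k\alpha T\qquad\text{for all }k.$$
Take $\Delta_*$ from Lemma B.3. Put $B=(3c+|\alpha|)T$ and $M=\Delta_*/2+nB$, and define
$$m_k=L_k/k+Mk,\qquad m=\max_{1\le k\le n}m_k.$$
Then $\ell_1\le m\le\ell_1+nM$. The term $Mk$ will force a spectral gap at every index that nearly attains the maximum.

Suppose that $m(t_0)\ge(2n+1)M$. We claim that $m_k(t_0+T)\le m(t_0)+\alpha T$ for every $k$. If $m_k(t_0)<m(t_0)-B$, the claim follows from the Lipschitz bound. Otherwise, at time $t_0$,
$$L_k\ge k(m-B)-Mk^2,\qquad L_j\le jm-Mj^2\quad(0\le j\le n).$$
For $k<n$, these inequalities give
$$\Delta_k=2L_k-L_{k-1}-L_{k+1}\ge2M-2kB\ge\Delta_*.$$
For $k=n$, they give
$$\Delta_n=L_n-L_{n-1}\ge m-nB-(2n-1)M\ge\Delta_*.$$
Lemma B.3 now shows that $m_k$ increases by at most $\alpha T$, which proves the claim.

Put $m_*=(2n+1)M+3cT$. Whatever the value of $m(t_0)$, we obtain $m(t_0+T)\le\max\{m(t_0)+\alpha T,\ m_*\}$. By iteration,
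$$m(t_0+jT)\le\max\{m(t_0)+\alpha jT,\ m_*+\alpha^+jT\}.$$
Exponentiating, and using the Lipschitz bound between these times, proves (4) for the plan.

**Bounded solutions.** Suppose that $Q\succeq\kappa I$ with $\kappa>0$. The left side of (9) gives $\hat\Sigma(t)\succeq a_0I$ for all $t$, where $a_0=\min\{\sigma_n(\hat\Sigma(0)),\kappa/(3c)\}$. If also $\hat\Sigma\preceq bI$, Lemma B.2 gives
$$D_k\bigl(t_0,T,1/(cb)\bigr)\le k\log(b/a_0)-k\kappa T/b$$
for all $t_0$ and $T$. Hence $\gamma_k/k\le-\kappa/b$. ∎

## D Proof of Theorem 7.2

We use Kingman's theorem (1968) in the following form. If $\theta$ preserves a probability measure, and measurable functions $F_j$ satisfy $F_{i+j}\le F_i+F_j\circ\theta^i$ and $|F_j|\le\text{const}\cdot j$, then $F_j/j$ converges almost surely and in $L^1$.

For $\delta>0$, the function $D_k(0,T,\delta)$ is measurable in $\omega$, because the supremum may be taken over a countable dense set. Lemma B.1 gives measurability for $\delta=0$. Kingman's theorem thus applies along integer $T$.

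Changing $t_0$ or $T$ by $r$ changes $D_k$ by at most $6cn|r|$. Convergence therefore holds along real $T$, and the limit $p_k$ is invariant under the flow. By ergodicity, it is constant.

Put $\ell=(\ell_1,\dots,\ell_n)$ and $\nu=(\mu_1^+,\dots,\mu_n^+)$. We bound $|\ell|$ from above and $\langle\ell,\nu\rangle$ from below. This way of identifying a limit is familiar from nonexpansive iterations (Kohlberg and Neyman, 1981).

**The norm.** Fix $\varepsilon>0$. By $L^1$ convergence and Lemma B.1, we can choose $T$ and then $\delta>0$ so that
$$e(\omega)=\max_k|D_k(0,T,\delta)/T-p_k|$$
has mean at most $\varepsilon$. Let $v=\ell(t+T)-\ell(t)$. Summation by parts gives
$$\langle\ell(t),v\rangle=\sum_k\Delta_k(t)\bigl(L_k(t+T)-L_k(t)\bigr).$$

Apply Lemma B.3 with error $\varepsilon T$. The terms with $\Delta_k<\Delta_*$ are bounded by a constant. In each other term, since $p_k\le\nu_1+\dots+\nu_k$, the increment of $L_k$ is at most the nonnegative number
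$$T\bigl(\nu_1+\dots+\nu_k+e(\theta_t\omega)+\varepsilon\bigr).$$
We have $\sum_k\Delta_k=\ell_1\le|\ell|$ and $\sum_k\Delta_k(\nu_1+\dots+\nu_k)=\langle\ell,\nu\rangle\le|\ell||\nu|$. Also $|v|\le3c\sqrt n\,T$. Hence, for a constant $c_2$ independent of $t$,
$$|\ell(t+T)|^2\le|\ell(t)|^2+2T|\ell(t)|\bigl(|\nu|+e(\theta_t\omega)+\varepsilon\bigr)+c_2.$$

When $|\ell(t)|\ge c_2/(2T\varepsilon)$, the constant can be absorbed by doubling $\varepsilon$. The Lipschitz function $\rho(t)=\max\{|\ell(t)|,\ c_2/(2T\varepsilon)+3c\sqrt n\,T\}$ therefore satisfies
$$\rho(t+T)-\rho(t)\le T\bigl(|\nu|+e(\theta_t\omega)+2\varepsilon\bigr)\qquad\text{for all }t.$$
Integrate in $t$ and apply Birkhoff's ergodic theorem. This gives $\limsup\rho(t)/t\le|\nu|+3\varepsilon$ almost surely. Letting $\varepsilon\downarrow0$ along a sequence,
$$\limsup_{t\to\infty}|\ell(t)|/t\le|\nu|. \tag{12}$$

**The inner product.** Apply Lemma B.2 on $[0,t]$ with $\kappa=0$. Since $D_k(0,t,\delta)\ge D_k(0,t,0)$ for every $\delta$, we obtain $\liminf L_k(t)/t\ge p_k$.

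Put $\nu_{n+1}=0$. If $\nu_k>\nu_{k+1}$, then $\mu_k>0$, and $k$ is a corner or the right endpoint of the majorant. At such an index, $p_k=\nu_1+\dots+\nu_k$. Therefore
$$\liminf_{t\to\infty}\frac{\langle\ell(t),\nu\rangle}t=\liminf_{t\to\infty}\sum_k(\nu_k-\nu_{k+1})\frac{L_k(t)}t\ge|\nu|^2. \tag{13}$$

Expanding $|\ell(t)/t-\nu|^2$ and using (12) and (13) shows that it tends to zero. The exceptional set does not depend on $\hat\Sigma(0)$. ∎

## E Proof of Theorem 8.1 and Theorem 8.2

*Proof of Theorem 8.1.* Here $\Phi=\hat\Phi$ is deterministic. For the line $V$ spanned by $x$, we have $1-w_i=\operatorname{rk}_\delta(C_{s_i}P_{V(t_i)})$. The product formula for Poisson processes gives
$$\mathbb E\prod_iw_i=\exp\Bigl(-\int_{t_0}^{t_0+T}\sum_s\lambda_s\operatorname{rk}_\delta(C_sP_{V(t)})\,dt\Bigr).$$
Hence $\log H(T,\delta)=\sup_{t_0}D_1(t_0,T,\delta)$. By Theorems 6.1 and 7.1, $\beta=\gamma_1\le\hat\beta$.

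Now let $\dim V=k$, and let $V_1,\dots,V_k$ be orthogonal lines spanning $V$. By Hadamard's inequality, the volume expansion of $V$ is at most the product of the expansions of these lines. Since $V_j(t)\subseteq V(t)$,
$$n\operatorname{rk}_\delta(C_sP_{V(t)})\ge\sum_{j=1}^k\operatorname{rk}_\delta(C_sP_{V_j(t)}).$$
Thus $D_k$ at rates $n\lambda$ is at most $k$ times $D_1$ at rates $\lambda$. This proves the left inequality in (6).

Each $\sup_{t_0}D_k$ is a supremum of affine functions of $\lambda$, and it involves neither $Q$ nor $R_s$. Convexity and this independence pass to the limits defining $\gamma_k$, and to the maximum over $k$.

Finally, the mixing sweep of Section 9.1 has $\hat\beta(r\lambda)=2a-r\lambda/n$ and $\beta(\lambda)=2a-\lambda$. No factor $r<n$ is therefore possible. ∎

*Proof of Theorem 8.2.* The inequality follows from $\operatorname{rk}_\delta(C_sP_V)\le\min\{k,q_s\}$.

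For fixed $T$ and $\delta>0$, the function $\sup_{t_0}D_k$ is continuous on $\mathcal C$. Hence $\gamma_k$ is upper semicontinuous, and the sets
$$O_j=\{C\in\mathcal C:\ \gamma_k<\gamma_k^\circ+1/j\text{ for all }k\}$$
are open. By Baire's theorem, it suffices to show that they are dense.

Define a periodic $q_s\times n$ matrix by
$$B_s(\phi)_{ij}=(\sin\phi)^{2^{(i-1)n+j}}.$$
Fix $\varepsilon>0$, a constant matrix $C^0\in\mathbb R^{q_s\times n}$, and a $k$-dimensional subspace $V$. Let $U$ consist of $r=\min\{k,q_s\}$ orthonormal vectors in $V$.

The determinant of the first $r$ rows of $(C^0+\varepsilon B)U$ is a nonzero polynomial in the entries of $B$, of degree at most one in each entry. The substitution $B=B_s(\phi)$, which is Kronecker's substitution, sends its distinct monomials to distinct powers of $\sin\phi$. Thus $(C^0+\varepsilon B_s(\phi))P_V$ has rank $r$ for all but finitely many $\phi$ in a period.

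Now fix $C\in\mathcal C$ and $\eta>0$. By Dini's theorem, there is $\delta>0$ for which the deficit
$$\min\{k,q_s\}-\operatorname{rk}_\delta\bigl((C^0+\varepsilon B_s(\phi))P_V\bigr)$$
has average at most $\eta$ over a period, uniformly in $s$, $k$, $V$ and $\|C^0\|\le\sup_t\|C_s(t)\|$.

Set $\tilde C_s(t)=C_s(t)+\varepsilon B_s(t/\tau)$. The functions $C_s$ are uniformly continuous. Every $P=P_{V(t)}$ is $2c$-Lipschitz, because $\dot P=P^\perp AP+PA^\top P^\perp$. For small $\tau$, freezing $C_s$ and $P$ on an interval of length $2\pi\tau$ therefore changes the soft rank by at most $\eta$. The deficit of $\tilde C_s(t)P_{V(t)}$ then has average at most $2\eta$ on every such interval.

Deficits are nonnegative and $\lambda_s\le c$, so $\gamma_k(\tilde C)\le\gamma_k^\circ+2Sc\eta$ for all $k$. Since $\varepsilon$ and $\eta$ were arbitrary, every $O_j$ is dense. ∎
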